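# Sharp Statistical Query Limits for Robust Estimation of High Dimensional Generalized Linear Models with Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of an $s$-sparse generalized linear model (GLM) when an adversary replaces $k=o(n)$ of the $n$ responses. The covariates are Gaussian with an unknown well-conditioned covariance, the parameter has bounded norm, and the dimension satisfies $n\le p\le n^{O(1)}$. The family satisfies a mild growth condition and is known, as are $s$ and $k$. Suppose that $s\ge n^{\Omega(1)}$ and $k^2/n=s^{\alpha}$, where $\alpha>1$ is fixed and is not an odd integer. We give a polynomial-time estimator whose error in prediction norm is at most
$$(1+o(1))\,\frac{k}{n}\cdot\frac{\sqrt{2\log(n/k)}}{m\,\bar\kappa}.$$
Here $m$ is the largest odd integer below $\alpha$, and $\bar\kappa$ is half the mean absolute score of the model. We show that no statistical query algorithm with the accuracy of $n$ samples and $\exp(n^{c})$ queries improves the leading constant, for some $c>0$. The optimal error in this sense is thus a staircase, with steps at $k^2/n=s^3,s^5,s^7,\dots$. For growing $\alpha$ we prove bounds that match up to a constant factor.

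## 1 Introduction

A few wrong responses can ruin a likelihood fit, and the estimators that resist them best are usually hard to compute. Yang *et al.* [2013] asked what a *tractable* method can achieve for a sparse GLM with $k$ corrupted responses, as a function of $(n,p,s,k)$. They added a sparse outlier vector to the model, in either the parameter space or the output space. For outliers of bounded norm, they obtained bounds whose corruption term is roughly $\sqrt\varepsilon$, where $\varepsilon=k/n$. In this paper, we determine the answer down to the leading constant, for Gaussian designs and in the regime where corruption dominates sampling noise. Our upper bounds use convex programs. Our lower bounds hold in the statistical query (SQ) model.

**Existing Research: Corrupted Responses.** For linear regression with Gaussian noise, the minimax cost of corruption has order $\varepsilon$. It is attained by regression depth, which is intractable [Gao, 2020]. Dalalyan and Thompson [2019] showed that the extended Lasso of Nguyen and Tran [2013] attains this rate up to logarithms, and later work reduced the logarithms [Sasai and Fujisawa, 2020; Thompson, 2020; Minsker *et al.*, 2022]. The best polynomial-time guarantee we know has order $\varepsilon\sqrt{\log(1/\varepsilon)}$, with an unspecified constant; see Pensia *et al.* [2020]. Minsker *et al.* [2022] show that this order is unavoidable when the noise has an *unknown* sub-Gaussian law, an obstacle that is absent for a known family. For low-dimensional GLMs, Awasthi *et al.* [2022] obtain $\varepsilon\log(1/\varepsilon)$ for several families and $\varepsilon\exp(O(\sqrt{\log(1/\varepsilon)}))$ for Poisson regression.

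**Existing Research: Robustness and Computation.** The closest work is that of Diakonikolas *et al.* [2017] on a Gaussian mean in dimension $p$. They show that efficient SQ algorithms with error $O(\varepsilon)$ need precision $p^{-\Omega(\log^{1/4}(1/\varepsilon))}$, and that precision $p^{-O(\log^{1/2}(1/\varepsilon))}$ suffices for that error. We borrow two of their ideas: hiding a direction by matching moments, and using Hermite tensors to find the directions that need special treatment. When covariates can be corrupted too, sparse problems have a computational barrier at about $s^2$ samples [Diakonikolas *et al.*, 2017; Brennan and Bresler, 2020]. For clean covariates and responses corrupted at *random* positions, Diakonikolas *et al.* [2026] prove an SQ barrier at error of order $\varepsilon$. These results do not identify a leading constant or its dependence on the sample size.

All our results assume a known family with at most exponential growth, a well-conditioned Gaussian design, a bounded parameter, known $s$ and $k$, $n\le p\le n^{O(1)}$, and $\sqrt n\le k=o(n)$. Write $L=\sqrt{2\log(1/\varepsilon)}$, and let $\gamma>0$ be fixed. Our contributions are the following.

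1. For each fixed odd $m$, if $k^2/n\ge s^mn^{\gamma}$, a polynomial-time estimator has error at most $(1+o(1))\,\varepsilon L/(m\bar\kappa)$. The outliers may have any size.
2. Under the same condition, $m$ may grow up to a small multiple of $L$. A convex program with an explicit outlier vector then has error $O(\varepsilon L/m)$, in time $p^{O(m)}$.
3. For every odd $m\le L$, if $k^2/n\le s^{m+2}n^{-\gamma}$, SQ algorithms with the accuracy of $n$ samples need $\exp(n^{\Omega(1/m)})$ queries to beat $(1-o(1))\,\varepsilon L/(m\bar\kappa)$.

The first and third results match, including the constant, for every family and covariance in our class.

## 2 Problem Statement and Setup

Given a linear predictor $\eta\in\mathbb R$, the response has law $P_\eta$, with density
$$p_\eta(y)=\exp\{g(\eta)y-A(g(\eta))\}$$
with respect to a measure $\nu$ on $\mathbb R$ that is not a point mass. Its mean is $\mu(\eta)=A'(g(\eta))$. Define
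$$\kappa(\eta)=\frac12\int|\partial_\eta p_\eta|\,d\nu=\frac{g'(\eta)}2\,\mathbb E_\eta|Y-\mu(\eta)|.$$

**Assumption 1.** *The function $g$ maps $\mathbb R$ into the interior of the natural parameter space and is twice continuously differentiable, with $g'>0$. For a constant $C_0$, $\;g'(\eta)+|g''(\eta)|+A''(g(\eta))\le C_0e^{C_0|\eta|}$.*

**Examples.** Linear regression with noise variance $\sigma^2$ has $\kappa=1/(\sigma\sqrt{2\pi})$. Logistic regression has $\kappa=\mu(1-\mu)$. Poisson regression has $\kappa=e^{-\mu}\mu^{\lfloor\mu\rfloor+1}/\lfloor\mu\rfloor!$. Exponential regression with the log link has $\kappa=1/e$. All four satisfy Assumption 1.

The clean sample consists of $n$ independent pairs $(x_i,\bar y_i)$, with $\bar y_i\mid x_i\sim P_{\langle\theta^\star,x_i\rangle}$. An adversary inspects it and replaces at most $k$ responses by arbitrary real numbers. We observe the resulting pairs $(x_i,y_i)$.

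**Assumption 2.** *$x_i\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in a fixed interval $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$. Also, $\|\theta^\star\|_0\le s\le p$ and $\|\theta^\star\|_2\le a_0$ for a constant $a_0>0$.*

**Assumption 3.** *$n\to\infty$, with $n\le p\le n^{C_0}$ and $\sqrt n\le k=o(n)$.*

We measure error in the prediction norm $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. Put
$$\varepsilon=\frac kn,\qquad L=\sqrt{2\log(1/\varepsilon)},\qquad \bar\kappa(\theta)=\mathbb E\,\kappa(\langle\theta,x\rangle),\qquad r_m(\theta)=\frac{\varepsilon L}{m\,\bar\kappa(\theta)}.$$
Our upper bounds assume, for an odd $m$ and a fixed $\gamma>0$, that
$$k^2/n\ \ge\ s^m n^{\gamma}.\tag{1}$$
For $m=1$, this says that $\varepsilon$ exceeds $\sqrt{s/n}$ by a power of $n$. The following benchmark is well known for the linear model.

**Proposition 1.** *Under Assumptions 1–3 and (1) with $m=1$, the minimax error with unrestricted computation has order $\varepsilon$.*

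**Conventions.** Constants $c,C$ depend only on the family, $\gamma$ and the constants above, and also on $m$ where $m$ is fixed. Estimators know these quantities, as well as $s$ and $k$. Running times treat one-dimensional expectations under $P_\eta$ as computable. "With high probability" means with probability $1-o(1)$. In the upper bounds, this holds simultaneously for all corruptions.

We write $\mathbb E_n$ for the sample average and $[t]_a$ for $t$ clipped to $[-a,a]$. Finally,
$$b=(\log n)^{2/3},\qquad M=s^{m/2}n^{\gamma/4},\qquad \mathcal U=\{u:\|u\|_2\le1,\ \|u\|_1\le\sqrt{2s}\}.$$

## 3 Correcting gross errors along learned directions

An adversary biases a linear statistic by corrupting the observations that are extreme in some direction. If we knew that direction, we could clip the covariates along it. Our estimator rests on a dichotomy: either the bias is at most about $r_m$, or the first $m$ moments of the residuals reveal where to clip.

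**Step 1: a pilot.** The rank-type loss
$$\ell(y,\eta)=\int_0^\eta\mathbb E_{Y\sim P_t}\operatorname{sign}(Y-y)\,dt$$
is convex and 1-Lipschitz in $\eta$, because $P_t$ is stochastically increasing in $t$. Compute
$$\check\theta\in\operatorname*{argmin}_{\|\theta\|_2\le a_0}\ \mathbb E_n\,\ell(y,\langle\theta,x\rangle)+\frac{C_1\varepsilon L}{\sqrt s}\|\theta\|_1.$$
Let $\tilde\theta$ keep the $s$ entries of $\check\theta$ of largest magnitude. Put $\rho=C_2\varepsilon L$. Here and below, $C_1,C_2,C_3$ are sufficiently large constants, chosen in this order.

**Step 2: bounded residuals.** We use a smoothed sign of the score, in the spirit of the most bias-robust estimators of Hampel *et al.* [1986]:
$$S(y,\eta)=\min\{1,\ n(y-\mu(\eta))_+\},\qquad \psi(y,\eta)=S(y,\eta)-\mathbb E_\eta S(Y,\eta).$$
For each observation, put $\tilde\eta=[\langle\tilde\theta,x\rangle]_b$, $\;z=\psi(y,\tilde\eta)$ and $\tilde\kappa=\kappa(\tilde\eta)$. Let $\hat H=\mathbb E_n[\tilde\kappa xx^\top]$ and $\hat\Sigma=\mathbb E_n[xx^\top]$.

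**Step 3: suspicious directions.** Let $\mathrm{He}_j$ be the monic Hermite polynomial of degree $j$. Let $\mathrm{He}_j(x;\Gamma)$ be the symmetric tensor defined by
$$\langle \mathrm{He}_j(x;\Gamma),u^{\otimes j}\rangle=\mathbb E_{Z\sim N(0,1)}\big(\langle u,x\rangle+\mathrm iZ\sqrt{u^\top\Gamma u}\big)^j.$$
The right side equals $\mathrm{He}_j(\langle u,x\rangle)$ when $u^\top\Gamma u=1$.

For each odd $j$ with $3\le j\le m$, compute $\hat T_j=\mathbb E_n[z\,\mathrm{He}_j(x;\hat\Sigma)]$. Let $T_j^\sharp$ keep its $N=\lceil s^mn^{\gamma/4}\rceil$ entries of largest magnitude. (Diakonikolas *et al.* [2019] truncate covariance matrices in a similar way.) A *fiber* of $T^\sharp_j$ is a vector obtained by fixing its last $j-1$ indices. For each nonzero fiber, scaled to a Euclidean unit vector $v$, find $w$ with
$$\|w\|_2\le C_3,\qquad\|w\|_1\le C_3L\sqrt s,\qquad \max_{u\in\mathcal U}\langle u,\hat Hw-v\rangle\le 2/L.\tag2$$
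Let $\mathcal W$ consist of these vectors $w$, together with $\tilde\theta/\|\tilde\theta\|_2$ if $\tilde\theta\ne0$.

**Step 4: a constrained correction.** Output $\hat\theta=\tilde\theta+\hat\Delta$, where $\hat\Delta$ solves
$$\begin{aligned}&\min_{D\in\rho\,\mathcal U}\ \tfrac12D^\top\hat HD-\mathbb E_n[z\langle D,x\rangle]\\&\text{subject to}\quad\big|w^\top\hat HD-\mathbb E_n\big[z\,[\langle w,x\rangle]_{\sqrt L}\big]\big|\le2\varepsilon\sqrt L\quad\text{for all }w\in\mathcal W.\end{aligned}\tag3$$

Each optimization problem above is convex and needs only inverse-polynomial accuracy. The total time is $p^{O(m)}$.

### 3.1 Error Bound

**Theorem 1.** *Suppose that Assumptions 1–3 hold, and that (1) holds for a fixed odd $m$. Then, with high probability, (2) and (3) are feasible and*
$$\|\hat\theta-\theta^\star\|_\Sigma\le(1+o(1))\,r_m(\theta^\star).$$

**Remarks.** For linear regression, $r_m=2\sqrt\pi\,\sigma\varepsilon\sqrt{\log(1/\varepsilon)}/m$. For instance, when $s=n^{0.1}$ and $k=n^{0.8}$, we may take $m=5$. The factor $m$ is the largest slope at the origin of a degree-$m$ polynomial bounded by one on $[-1,1]$. The same extremal problem drives the lower bound.

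## 4 Modeling gross errors in the residual space

When $m$ grows, we return to the explicit outlier vector of Yang *et al.* [2013], but attach it to the residuals $z_i$. In this space a gross error has size at most one, whatever its size in the output space.

After Steps 1 and 2, find any $D\in\rho\,\mathcal U$ and $e\in\mathbb R^n$ such that
$$\|e\|_1\le2k,\qquad\|e\|_2^2\le2k,\qquad\big|\mathbb E_n[(z-\tilde\kappa\langle D,x\rangle-e)\,h(x)]\big|\le\varepsilon/M\tag4$$
for every monomial $h$ of degree at most $m$. Output $\hat\theta=\tilde\theta+D$. This is a higher-degree version of the Dantzig selector [Candès and Tao, 2007]. It is a convex problem of size $p^{O(m)}$.

### 4.1 Error Bound

**Theorem 2.** *Under Assumptions 1–3, there are constants $c_0,C>0$, independent of $m$, with the following property. If (1) holds for an odd $m\le c_0L$, then, with high probability, (4) is feasible and every solution satisfies*
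$$\|\hat\theta-\theta^\star\|_\Sigma\le C\varepsilon L/m.$$

## 5 A Matching Lower Bound for Statistical Query Algorithms

An SQ algorithm accesses a law $Q$ of $(x,y)$ through the oracle $\mathrm{VSTAT}(n)$ [Feldman *et al.*, 2017]. Given a function $h$ with values in $[0,1]$ and mean $a=\mathbb E_Qh$, the oracle returns $a$ up to an error of $\max\{1/n,\sqrt{a(1-a)/n}\}$. This models the accuracy of $n$ samples. The algorithm may be adaptive and randomized, and may use unlimited computation between queries.

Call $Q$ *admissible for* $\theta^\star$ if $n$ independent draws from $Q$ can be coupled with a clean sample so that all covariates agree and, with high probability, at most $k$ responses differ.

**Theorem 3.** *Suppose that Assumptions 1 and 3 hold. Fix $\gamma\in(0,\frac12]$ and $a_1<a_0$. Let $m\le L$ be odd, and suppose that*
$$k^2/n\le s^{m+2}n^{-\gamma}.$$
*Take any $\Sigma$ as in Assumption 2, and any $\theta_0$ with $\|\theta_0\|_0\le s/2$ and $\|\theta_0\|_2\le a_1$. Consider an algorithm that knows $\Sigma$ and $\theta_0$ and makes at most $e^{K/4}$ queries to $\mathrm{VSTAT}(n)$, where $K=n^{\gamma/(4(m+2))}$.*

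*Then there are a parameter $\theta^\star$ as in Assumption 2 with $\|\theta^\star-\theta_0\|_\Sigma\le r_m(\theta_0)$, a law $Q$ admissible for $\theta^\star$, and a valid oracle such that, with high probability,*
$$\|\hat\theta-\theta^\star\|_\Sigma\ge(1-o(1))\,r_m(\theta^\star).$$

**Corollary 1.** *Under Assumptions 1–3, let $s\ge2$ and define $\alpha$ by $k^2/n=s^\alpha$.*

*(a) Suppose that $s\ge n^{\Omega(1)}$, and that $\alpha>1$ is fixed and is not an odd integer. Let $m$ be the largest odd integer below $\alpha$. Then error $(1+o(1))r_m$ is attainable in polynomial time. For some $c>0$, no algorithm making $\exp(n^c)$ queries to $\mathrm{VSTAT}(n)$ guarantees a smaller leading constant.*

*(b) Suppose that $k^2/n\ge n^{\Omega(1)}$ and $\alpha\ge2$, where $\alpha$ may grow. Then error $O(\varepsilon(1+L/\alpha))$ is attainable in time $p^{O(\min\{\alpha,L\})}$. No algorithm making quasi-polynomially many queries to $\mathrm{VSTAT}(n)$ guarantees a smaller order.*

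**Remarks.** Nothing changes at even powers of $s$, because the adversary can use an odd perturbation, which even moments cannot see. In particular, there is no step at the familiar threshold $s^2$.

In the setting of part (b), the minimax rate $\varepsilon$ is reached exactly when $k^2/n\ge s^{\Omega(\sqrt{\log(1/\varepsilon)})}$. The upper and lower exponents have the same order here, whereas those of Diakonikolas *et al.* [2017] for the Gaussian mean differ quadratically.

## 6 Proofs

Differentiating $p_\eta$ twice and using Assumption 1 gives
$$\int\frac{(\partial_\eta p_\eta)^2}{p_\eta}\,d\nu+\int|\partial_\eta^2p_\eta|\,d\nu+\mu'(\eta)+\kappa(\eta)\le Ce^{C|\eta|}.\tag5$$
The function $\kappa$ is positive, and its local Lipschitz constant obeys the same bound. Hence $\bar\kappa$ is Lipschitz and lies in $[c,C]$ on the ball of radius $a_0$.

We always have $m\le L\le\sqrt{\log n}$. Therefore $(\log n)^{O(m)}$ and $e^{O(b)}$ are $n^{o(1)}$, while Gaussian tails beyond $b$ are smaller than any power of $n$.

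In Sections 6.1–6.3 we assume (1), which reads $s^m/n\le\varepsilon^2n^{-\gamma}$. There $\mathbb E$ averages over a fresh clean pair $(x,\bar y)$, with data-dependent vectors held fixed. We put
$$\Delta=\theta^\star-\tilde\theta,\qquad\bar z=\psi(\bar y,\tilde\eta),\qquad H=\mathbb E[\tilde\kappa xx^\top].$$
Let $\mathcal Q$ be the set of polynomials in $x$ of degree at most $m$ whose coefficients have $\ell_1$ norm at most $M$.

### 6.1 Preliminary bounds

**Lemma 1.** *With high probability, every $u\in\mathcal U$ satisfies*
$$\max_{|I|\le k}\frac1n\sum_{i\in I}|\langle u,x_i\rangle|\le C\varepsilon L,\qquad\sum_{i:\,|\langle u,x_i\rangle|>b}\langle u,x_i\rangle^2\le Cs\log p.$$

*Proof.* Let $X_I$ have rows $x_i$ for $i\in I$. Chevet's inequality [Vershynin, 2018] gives
$$\mathbb E\sup_{u\in\mathcal U}\|X_Iu\|_2\le C\big(\sqrt{|I|}+\sqrt{s\log p}\big).$$
By Gaussian concentration and a union bound, with high probability all nonempty $I$ satisfy
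$$\sup_{u\in\mathcal U}\|X_Iu\|_2^2\le C|I|\log(en/|I|)+Cs\log p.$$
The first claim follows by Cauchy–Schwarz, since $s\log p\le k$. For the second, take $I=\{i:|\langle u,x_i\rangle|>b\}$. Then $\|X_Iu\|_2^2\ge b^2|I|$, and $b^2/\log n\to\infty$, so the first term on the right can be absorbed. ∎

**Lemma 2.** *With high probability, $\Delta\in\rho\,\mathcal U$.*

*Proof.* Let $Y^\star\sim P_{\eta^\star}$. The derivative of $\eta\mapsto\mathbb E\ell(Y^\star,\eta)$ vanishes at $\eta^\star$, by symmetry. The second derivative is $g'(\eta)\operatorname{Cov}_\eta(F(Y),Y)$, where $F(y)=\mathbb E\operatorname{sign}(y-Y^\star)$. Since $F$ is nondecreasing and not $\nu$-almost everywhere constant, this is positive. It is also continuous in $(\eta,\eta^\star)$.

Let $\theta=\theta^\star+D$ with $\|\theta\|_2\le a_0$. The event that $|\langle\theta,x\rangle|$ and $|\langle\theta^\star,x\rangle|$ are both below a large constant carries at least half of $\mathbb E\langle D,x\rangle^2$. So the population excess loss is at least $c\|D\|_2^2$.

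Put $\rho'=\rho/2$ and $\mathcal D=\{D:\|D\|_2\le\rho',\ \|D\|_1\le4\sqrt s\rho'\}\subset3\rho'\mathcal U$. By symmetrization and contraction, the clean empirical excess loss deviates from its mean on $\mathcal D$ by $O_P(\rho'\sqrt{s\log p/n})=o_P(\varepsilon\rho')$. By Lemma 1, corruption changes it by at most $C\varepsilon L\rho'$. Hence, for feasible $D\in\mathcal D$, the penalized objective exceeds its value at $\theta^\star$ by at least
$$c\|D\|_2^2-C'\varepsilon L\rho'+C_1\varepsilon L\big(\|D\|_1/\sqrt s-2\|D\|_2\big).$$
If $C_1\ge C'$, this is positive when $\|D\|_1=4\sqrt s\rho'$. If $C_2$ is large, it is also positive when $\|D\|_2=\rho'$. By convexity, $\check\theta-\theta^\star\in\mathcal D$. Thresholding at most doubles the Euclidean error, and $\Delta$ is $2s$-sparse. ∎

The adversary can influence $\tilde\theta$, so our deviation bounds must be uniform in it. For an $s$-sparse $\theta$ with $\|\theta\|_2\le a_0$, let $f_\theta(x,\bar y)\in\mathbb R^3$ list $\psi(\bar y,[\langle\theta,x\rangle]_b)$, its conditional mean given $x$, and $\kappa([\langle\theta,x\rangle]_b)$.

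**Lemma 3.** *Let $G$ be a deterministic function that is $n^{o(1)}$-Lipschitz on the range of its arguments. With high probability,*
$$\sup_{\theta;\ q,q'\in\mathcal Q}\big|(\mathbb E_n-\mathbb E)\,G(f_\theta,q,q')\big|\le\varepsilon n^{-\gamma/5}.$$

*Proof.* There are at most $(p+1)^m$ monomials, and $\mathbb E\max_{i,l}(1\vee|x_{il}|)^m=n^{o(1)}$. So the Rademacher complexity of $\mathcal Q$ is at most $Mn^{-1/2+o(1)}\le\varepsilon n^{-\gamma/4+o(1)}$.

Each coordinate of $f_\theta$ is bounded by $n^{o(1)}$ and is $n^{1+o(1)}\|x\|_2$-Lipschitz in $\theta$. A net of mesh $n^{-C}$ has log-cardinality $O(s\log n)$. So each of these three classes has complexity at most $n^{o(1)}\sqrt{s/n}\le\varepsilon n^{-\gamma/2+o(1)}$.

Subtract the member with $\theta=0$ and $q=q'=0$, whose own deviation is $n^{-1/2+o(1)}$. The vector contraction inequality [Maurer, 2016] bounds the complexity of the composed class by $\sqrt2\operatorname{Lip}(G)$ times the sum of the five complexities. Symmetrization and Markov's inequality, applied to $G$ and $-G$, finish the proof. ∎

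We apply Lemma 3 to only a bounded number of functions $G$.

**Lemma 4.** *Let $1\le\tau\le n^{o(1)}$ be deterministic. With high probability:*

*(a) The eigenvalues of $H$ lie in $[c,C]$, and $|u^\top(\hat H-H)u'|\le C\varepsilon n^{-\gamma/5}$ for all $u,u'\in\mathcal U$.*

*(b) The remainder $R(x)=\mathbb E[\bar z\mid x]-\tilde\kappa\langle\Delta,x\rangle$ satisfies $\|R\|_{L^2}\le C\rho^2=o(\varepsilon)$.*

*(c) Write $B(q)=\mathbb E_n[zq]-\mathbb E[\tilde\kappa\langle\Delta,x\rangle q]$. Uniformly over $q\in\mathcal Q$ with $\|q\|_{L^2}\le C$,*
$$|B([q]_\tau)|\le\varepsilon\tau+o(\varepsilon),\qquad|B(q)|\le\varepsilon\tau+2\,\mathbb E(|q|-\tau)_++o(\varepsilon).$$

*Proof.* (a) The upper eigenvalue bound follows from (5). For the lower bound, restrict to the event that $|\langle\tilde\theta,x\rangle|$ is below a large constant. Next, apply Lemma 3 to $\tilde\kappa[\langle u,x\rangle]_b^2$. By Lemma 1, removing the clipping costs at most $n^{o(1)}s/n$. Polarization gives the claim.

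(b) The difference $(Y-\mu)_+-(Y-\mu)S(Y,\eta)$ lies in $[0,1/n]$. Therefore
$$\int S(y,\eta)\,\partial_\eta p_\eta\,d\nu=\kappa(\eta)+O(g'(\eta)/n).$$
Put $\eta^\star=\langle\theta^\star,x\rangle$ and expand $p_{\eta^\star}$ around $\tilde\eta$. By (5),
$$|R(x)|\le Ce^{C(|\eta^\star|+|\tilde\eta|)}\Big\{(\eta^\star-\tilde\eta)^2+\frac{|\eta^\star-\tilde\eta|}n+|\langle\tilde\theta,x\rangle-\tilde\eta|\Big\}.$$
Now use Hölder's inequality and $\|\Delta\|_2\le\rho$.

(c) We have $|z_i-\bar z_i|\le1$, and at most $k$ of these differences are nonzero. With Lemma 3, this gives
$$\big|\mathbb E_n[z[q]_\tau]-\mathbb E[\bar z[q]_\tau]\big|\le\varepsilon\tau+o(\varepsilon).$$
Since $|z|,|\bar z|\le1$, removing the clipping costs at most $(\mathbb E_n+\mathbb E)(|q|-\tau)_+$. By Lemma 3, this is at most $2\mathbb E(|q|-\tau)_++o(\varepsilon)$. In both cases, (b) lets us replace $\bar z$ by $\tilde\kappa\langle\Delta,x\rangle$ in the population term, at a cost of $o(\varepsilon)$. ∎

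Our test function is the rescaled Chebyshev polynomial $\Pi$ of odd degree $m$, defined by
$$\Pi(t)=\sin\big(m\arcsin(t/L)\big)\qquad\text{for }|t|\le L.$$
For $a\ge0$ and $m\le L$, we have $|\Pi(L+a)|=\cosh(m\operatorname{arccosh}(1+a/L))\le e^{\sqrt{2La}}$. The standard normal density satisfies $\varphi(L+a)\le\varepsilon e^{-La}$. Hence, for $t\sim N(0,1)$,
$$\mathbb E\big[\Pi(t)^2\,\mathbf 1\{|t|>L\}\big]\le C\varepsilon/L.\tag6$$

### 6.2 Proof of Theorem 1

**Feasibility.** Given a unit vector $v$, minimize $\frac12w^\top Hw-\langle v,w\rangle+\|w\|_1/(L\sqrt s)$. The minimum is at most zero, which gives the two norm bounds in (2). Optimality gives $\|Hw-v\|_\infty\le1/(L\sqrt s)$. Since $w\in C_3L\,\mathcal U$, Lemma 4(a) bounds the maximum in (2) by $\sqrt2/L+o(1/L)$. So (2) is feasible.

For $w\in\mathcal W$, the polynomial $q=\langle w,x\rangle$ lies in $\mathcal Q$ and has bounded variance. Clipping it at $\sqrt L$ changes $\mathbb E[\tilde\kappa\langle\Delta,x\rangle q]=w^\top H\Delta$ by at most $C\rho e^{-cL}=o(\varepsilon)$. By Lemma 4(a,c), the left side of the constraint in (3) is at most $\varepsilon\sqrt L+o(\varepsilon)$ at $D=\Delta$. So $\Delta$ is feasible.

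**The error is nearly orthogonal to the learned directions.** Let $\delta=\|\hat\Delta-\Delta\|_\Sigma$. We may assume that $\delta\ge r_m(\theta^\star)$. Put $u=(\hat\Delta-\Delta)/\delta$ and $t=\langle u,x\rangle$. Then $u\in C\mathcal U$, and $t$ is standard normal under $\mathbb E$.

Both $\Delta$ and $\hat\Delta$ are feasible, so $|w^\top\hat Hu|\le4\varepsilon\sqrt L/\delta\le C/\sqrt L$ for all $w\in\mathcal W$. By (2),
$$|\langle u,v\rangle|\le C/\sqrt L\qquad\text{for every normalized fiber }v.\tag7$$

If $\tilde\theta\neq0$, let $t_0=\langle\tilde\theta,x\rangle/\|\tilde\theta\|_\Sigma$ and $\omega=\mathbb E[tt_0]$. For $w=\tilde\theta/\|\tilde\theta\|_2$ we have $w^\top Hu=\omega\|w\|_\Sigma\,\mathbb E[\tilde\kappa t_0^2]$. Hence $\omega=O(L^{-1/2})$. Also $u^\top Hu=\omega^2\mathbb E[\tilde\kappa t_0^2]+(1-\omega^2)\mathbb E\tilde\kappa$. Therefore
$$u^\top\hat Hu=\bar\kappa(\theta^\star)+o(1).\tag8$$
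If $\tilde\theta=0$, then $\tilde\kappa$ is constant and (8) follows directly from Lemma 4(a).

**Higher moments are small in the error direction.** Fix an odd $j$ with $3\le j\le m$, and let $T_j=\mathbb E_n[z\,\mathrm{He}_j(x;\Sigma)]$. With high probability, the entries of $\hat\Sigma-\Sigma$ are $O(\sqrt{\log p/n})$ and $\max_{i,l}|x_{il}|\le b$. So the entries of $\hat T_j-T_j$ have magnitude at most $n^{-1/2+o(1)}$.

Let $a$ be a tensor of unit Frobenius norm with at most $N$ nonzero entries, and put $q=\langle a,\mathrm{He}_j(x;\Sigma)\rangle$. Its coefficients have $\ell_1$ norm at most $C\sqrt N\le M$, and $\mathbb Eq^2\le j!\,\lambda_{\max}^j$. Gaussian hypercontractivity [Janson, 1997] gives $\mathbb P(|q|>\tau)\le C\exp(-c\tau^{2/j})$. Thus $\mathbb E(|q|-\tau)_+\le\varepsilon$ for $\tau=CL^j$. Lemma 4(c) yields
$$|\langle a,T_j\rangle|\le|B(q)|+C\rho\le C\varepsilon L^j.$$

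This holds for all such $a$, and $\sqrt N\,n^{-1/2+o(1)}=o(\varepsilon)$. Hence $\|T_j^\sharp\|_F\le C\varepsilon L^j$, and every discarded entry of $\hat T_j$ has magnitude at most $C\varepsilon L^j/\sqrt N$. Applying Cauchy–Schwarz over the fibers and using (7), we get
$$\begin{aligned}|\mathbb E_n[z\,\mathrm{He}_j(t)]|=|\langle T_j,u^{\otimes j}\rangle|&\le\frac{C}{\sqrt L}\|T_j^\sharp\|_F\|u\|_2^{j-1}+\Big(\frac{C\varepsilon L^j}{\sqrt N}+n^{-1/2+o(1)}\Big)\|u\|_1^j\\&\le C\varepsilon L^{j-1/2}.\end{aligned}$$
The last step uses $\|u\|_1^j\le Cs^{m/2}$. The population term in $B(\mathrm{He}_j(t))$ is $O(\rho)$, so
$$|B(\mathrm{He}_j(t))|\le C\varepsilon L^{j-1/2}.\tag9$$

**The first moment.** Expand $\Pi=\sum_{j\text{ odd}}\pi_j\mathrm{He}_j$. Since $m$ is fixed, $\pi_1=m/L+O(L^{-3})$ and $\pi_j=O(L^{-j})$. Also $\Pi(t)\in\mathcal Q$. By (6) and Lemma 4(c) with $\tau=1$,
$$|B(\Pi(t))|\le(1+o(1))\varepsilon.$$
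By (9), the terms with $j\ge3$ contribute $o(\varepsilon)$. Hence $|B(t)|\le(1+o(1))\varepsilon L/m$.

First-order optimality in (3), tested against $\Delta$, gives $u^\top\hat H\hat\Delta\le\mathbb E_n[zt]$. Therefore
$$\delta\,u^\top\hat Hu\le\mathbb E_n[zt]-u^\top\hat H\Delta=B(t)+o(\varepsilon).$$
Dividing by (8) proves the theorem. ∎

### 6.3 Proofs of Theorem 2 and Proposition 1

**Feasibility of (4).** Put $\xi=\bar z-\mathbb E[\bar z\mid x]$. Then $|\xi|\le1$ and
$$z-\tilde\kappa\langle\Delta,x\rangle=(z-\bar z)+R+\xi.$$

We claim that $\mathbb E_n|R|+\mathbb E_nR^2=o(\varepsilon)$. With $\langle\Delta/\rho,x\rangle$ clipped at $b$, this follows from Lemmas 3 and 4(b). By Lemma 1, removing the clipping costs $n^{o(1)}s/n=o(\varepsilon)$.

Next, the minimax theorem and Lemma 3 give
$$\begin{aligned}\min_{\|e'\|_\infty\le1}\ \max_{q\in\mathcal Q}\ \mathbb E_n\big[|e'|+(\xi-e')q\big]&=\max_{q\in\mathcal Q}\ \mathbb E_n\big[\xi q-(|q|-1)_+\big]\\&\le\max_{q\in\mathcal Q}\ \mathbb E_n\big[\xi\,[q]_1\big]=o(\varepsilon).\end{aligned}$$
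A minimizer $e'$ has $\|e'\|_2^2\le\|e'\|_1=o(k)$. It also has $|\mathbb E_n[(\xi-e')h]|=o(\varepsilon/M)$ for every monomial $h$ of degree at most $m$. So $D=\Delta$ and $e^\star=(z-\bar z)+R+e'$ satisfy (4).

**Error of a solution.** Let $(D,e)$ satisfy (4), and assume that $\delta=\|D-\Delta\|_\Sigma\ge\varepsilon$. Put $u=(D-\Delta)/\delta\in2C_2L\,\mathcal U$ and $t=\langle u,x\rangle$.

The coefficients of the degree-$m$ Chebyshev polynomial have $\ell_1$ norm at most $3^m$. So those of $\Pi(t)$, as a polynomial in $x$, have $\ell_1$ norm at most $(C\sqrt s)^m\le M$. Subtract the constraints for the two solutions, and split $\Pi(t)$ into its part clipped at one and the excess. This gives
$$\delta\,\mathbb E_n[\tilde\kappa\,t\,\Pi(t)]\le6\varepsilon+\sqrt{8\varepsilon}\,\big(\mathbb E_n(|\Pi(t)|-1)_+^2\big)^{1/2}.\tag{10}$$

Both sample averages in (10) are within $o(\varepsilon)$ of their expectations. Indeed, Lemma 3 applies once $t$ is clipped at $b'=2C_2Lb$. For $|t|>b'$, both integrands have magnitude at most $n^{o(1)}t^{2m}$, and Lemma 1 gives
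$$\frac1n\sum_{|t_i|>b'}t_i^{2m}\le\frac{(CL^2s\log p)^m}n\le\varepsilon^2n^{-\gamma+o(1)}.$$
By (6), the right side of (10) is therefore at most $C\varepsilon$.

Put $\lambda=m/L$. For $|t|\le L$, the definition of $\Pi$ gives $|\Pi(t)-\lambda t|\le C\lambda^3|t|^3$. With (6), we obtain $\|\Pi(t)-\lambda t\|_{L^2}\le C\lambda^3+o(\lambda)$. Hence
$$\mathbb E[\tilde\kappa\,t\,\Pi(t)]\ge c\lambda-C\lambda^3-o(\lambda)\ge c\lambda/2,$$
provided that $\lambda\le c_0$. Now (10) gives $\delta\le C\varepsilon/\lambda$. ∎

**Proof of Proposition 1.** Search for an $s$-sparse $\theta$ such that
$$\big|\mathbb E_n\big[(z-\tilde\kappa\langle\theta-\tilde\theta,x\rangle)\,[\langle w,x\rangle]_1\big]\big|\le2\varepsilon\qquad\text{for all }w\in\mathcal U.$$
Lemmas 1, 3 and 4(c) show that $\theta^\star$ qualifies. For any other solution $\theta$, take $w=(\theta-\theta^\star)/\|\theta-\theta^\star\|_2$. Then
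$$\|\theta-\theta^\star\|_2\,\mathbb E_n\big[\tilde\kappa\,[\langle w,x\rangle]_1^2\big]\le4\varepsilon,$$
and the sample average is at least $c$ by Lemma 3.

Conversely, by (5), the clean laws at $\pm(c\varepsilon,0,\dots,0)$ are within total variation $\varepsilon/2$ of the clean law at $0$. That law is admissible for both parameters, which forces an error of order $\varepsilon$ with probability at least $\frac12-o(1)$. ∎

### 6.4 Proof of Theorem 3

Fix $\beta\in(0,\frac12)$ and put $\Lambda=(1-\beta)L$. We prove the bound $(1-\beta)^3r_m(\theta_0)$. This suffices, since $\beta$ is arbitrary and $\bar\kappa$ is Lipschitz. We first construct a function that is close to the identity but invisible to low-degree polynomials.

**Lemma 5.** *Let $t\sim N(0,1)$, and let $m\le L$ be odd. There is a function $f$, supported on $[-\Lambda,\Lambda]$, such that $\mathbb E[f(t)t^j]=0$ for $0\le j\le m+1$, and*
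$$\mathbb E|f(t)-t|\le(1+o(1))\frac m\Lambda,\qquad\|f\|_\infty\le CL^2\varepsilon^{-(1-\beta)^2}.$$

*Proof.* Let $q$ have degree at most $m$, and let $\|q\|$ be its supremum norm on $[-\Lambda,\Lambda]$. On that interval, the inequalities of Bernstein and Markov [Borwein and Erdélyi, 1995] state that
$$|q'(t)|\le\frac{m\|q\|}{\sqrt{\Lambda^2-t^2}},\qquad|q'(t)|\le\frac{m^2\|q\|}\Lambda.$$
The first gives $|q(t)-q(0)|\le m\|q\|\arcsin(|t|/\Lambda)$. Since $\arcsin a\le a+a^3$ on $[0,1]$, the functional $\mathcal L(q)=\mathbb E[t\,q(t)\mathbf 1\{|t|\le\Lambda\}]$ satisfies
$$|\mathcal L(q)|\le(1+3/\Lambda^2)\,m\|q\|/\Lambda.$$

Split $[-\Lambda,\Lambda]$ into $\lceil L^3\rceil$ equal intervals $I$, and let $q_I$ be the Lebesgue average of $q$ on $I$. The second inequality gives $\max_I|q_I|\ge(1-2/L)\|q\|$. By the Hahn–Banach theorem, there are numbers $c_I$ such that, for all $q$ of degree at most $m$,
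$$\mathcal L(q)=\sum_Ic_Iq_I,\qquad\text{with}\quad\sum_I|c_I|\le(1+o(1))\,m/\Lambda.$$

Let $f_0(t)=c_I/(|I|\varphi(t))$ on each $I$, and $f_0=0$ elsewhere. Define
$$f(t)=t\,\mathbf 1\{|t|\le\Lambda\}-\tfrac12\big(f_0(t)-f_0(-t)\big).$$
By construction, $f$ is orthogonal to odd polynomials of degree at most $m$. Being odd, it is also orthogonal to all even polynomials. The two bounds follow from $\mathbb E|f_0|=\sum_I|c_I|$, $\;|I|\ge c/L^2$, and $\varphi(\Lambda)=\varepsilon^{(1-\beta)^2}/\sqrt{2\pi}$. ∎

**The corrupted laws.** Let $Q_0$ be the clean law at $\theta_0$. Expectations below are under $Q_0$. Let $\sigma(x,y)=\partial_\eta\log p_\eta(y)$, evaluated at $\eta=\langle\theta_0,x\rangle$, and put
$$\zeta=[\sigma]_{L^2}-\mathbb E\big[[\sigma]_{L^2}\mid x\big].$$
Then $|\zeta|\le2L^2$ and $\mathbb E|\sigma|=2\bar\kappa(\theta_0)$. By (5), $\mathbb E\zeta^2\le C$ and $\mathbb E|\zeta-\sigma|\le C/L^2$.

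Put $\delta=(1-\beta)^2r_m(\theta_0)$. For $u$ with $\|u\|_\Sigma=1$ and $u^\top\Sigma\theta_0=0$, define
$$\theta_u=\theta_0+\delta u,\qquad\frac{dQ_u}{dQ_0}=1+\delta f(\langle u,x\rangle)\,\zeta.$$
By Lemma 5, $\|\delta f\zeta\|_\infty\to0$. Since $\mathbb E[\zeta\mid x]=0$, each $Q_u$ is a probability law under which $x\sim N(0,\Sigma)$.

Under $Q_0$, the variable $t=\langle u,x\rangle$ is independent of $(\sigma,\zeta)$. By Taylor's theorem and (5), the total variation distance between $Q_u$ and the clean law at $\theta_u$ is at most
$$\frac\delta2\Big(\mathbb E|f(t)-t|\;\mathbb E|\zeta|+\mathbb E|t|\;\mathbb E|\zeta-\sigma|\Big)+C\delta^2\le(1-\beta+o(1))\,\varepsilon.$$
Couple the responses maximally given $x$. Since $k\to\infty$, a binomial tail bound shows that $Q_u$ is admissible for $\theta_u$.

**Correlations.** Let $\omega=u^\top\Sigma u'$ and $\hat f_j=\mathbb E[f(t)\mathrm{He}_j(t)]/\sqrt{j!}$. Mehler's formula and Lemma 5 give
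$$\chi(u,u'):=\mathbb E\Big[\Big(\frac{dQ_u}{dQ_0}-1\Big)\Big(\frac{dQ_{u'}}{dQ_0}-1\Big)\Big]=\delta^2\,\mathbb E\zeta^2\sum_{j\ge m+2}\omega^j\hat f_j^2.$$
For $|t|\le L$ and large $L$, we have $|\mathrm{He}_j(t)|\le(L+\sqrt j)^j\le(2L)^j\sqrt{j!}$. Also $\mathbb E|f|\le3$. So, whenever $4L^2|\omega|\le\frac12$,
$$|\chi(u,u')|\le C\delta^2(4L^2|\omega|)^{m+2}.\tag{11}$$
Moreover, $\chi(u,u)\le1$.

**Many nearly orthogonal directions.** Put $s'=\min\{s/4,\sqrt p\}$. The hypothesis of the theorem, together with $p\ge n$ and $\gamma\le\frac12$, gives
$$1\le k^2/n\le(4s')^{m+2}n^{-\gamma}.$$
Hence $4s'\ge K^4$. Also $K\ge\exp(c\sqrt{\log n})$.

Let $d\in\mathbb R^p$ have independent entries, equal to $\pm1/\sqrt{s'}$ with probability $s'/(2p)$ each, and zero otherwise. For a fixed vector $a$, Bernstein's tail bound gives, with probability at least $1-2e^{-K}$,
$$|\langle a,d\rangle|\le C\big(\|a\|_2\sqrt{K/p}+K\|a\|_\infty/\sqrt{s'}\big).$$
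Draw $\lceil e^{K/3}\rceil$ independent copies of $d$. With high probability, all of them satisfy
$$\frac{s'}2\le\|d\|_0\le2s',\qquad\|\Sigma d\|_\infty\le\frac{CK}{\sqrt{s'}},\qquad|d^\top\Sigma\theta_0|\le\frac{CK\|\theta_0\|_\Sigma}{\sqrt{s'}}.$$
Applying the tail bound again with $a=\Sigma d'$ shows that, with high probability, all distinct pairs satisfy $|d^\top\Sigma d'|\le CK^2/s'$.

Project these vectors $\Sigma$-orthogonally to $\theta_0$ and normalize them. We obtain a set $\mathcal V$ of at least $e^{K/3}$ directions, with $|\omega|\le CK^2/s'=O(K^{-2})$ for distinct pairs. Each $\theta_u$ is $s$-sparse and has norm at most $a_0$. By (11), distinct $u,u'\in\mathcal V$ satisfy
$$n|\chi(u,u')|\le(CL^2)^{m+3}K^{2(m+2)}n^{-\gamma}=n^{-\gamma/2+o(1)}\le\tfrac14.$$

**Queries.** We follow the pairwise correlation argument of Feldman *et al.* [2017]. Let the oracle answer $\bar h=\mathbb E_{Q_0}h$ whenever this is valid, and answer truthfully otherwise.

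Suppose that $\bar h$ is invalid for $Q_u$, and put $d_u=|\mathbb E_{Q_u}h-\bar h|$. Then $d_u>1/n$ and $nd_u^2>\bar h(1-\bar h)-d_u$. So $d_u^2>\operatorname{Var}(h)/(2n)$. Here $\operatorname{Var}(h)>0$, since $Q_u$ has a density with respect to $Q_0$. If this happens for $J$ directions in $\mathcal V$, Cauchy–Schwarz gives
$$\frac{J^2\operatorname{Var}(h)}{2n}\le\Big(\sum_ud_u\Big)^2\le\operatorname{Var}(h)\Big(J+\frac{J^2}{4n}\Big).$$
Hence $J\le4n$.

Fix the random bits of the algorithm. For all but $4ne^{K/4}=o(|\mathcal V|)$ directions, it receives the same answers and so returns the same $\hat\theta$. Write $\hat\theta-\theta_0$ as a multiple of a vector $w$ with $\|w\|_\Sigma=1$. If $J$ directions have $|w^\top\Sigma u|>\beta$, near-orthogonality gives $J^2\beta^2\le J+o(J^2)$, so $J\le2/\beta^2$. For every other direction,
$$\|\hat\theta-\theta_u\|_\Sigma\ge\delta\sqrt{1-\beta^2}\ge(1-\beta)^3r_m(\theta_0).$$
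Averaging over the random bits yields one $u$ for which this holds with high probability. ∎

**Proof of Corollary 1.** In (a), the hypotheses of Theorems 1 and 3 both hold for a small $\gamma$.

In (b), apply Theorem 2 with the largest odd $m\le\min\{\alpha/2,c_0L\}$. For the lower bound when $2\alpha\le L$, apply Theorem 3 with the largest odd $m\le2\alpha$. Here $K$ exceeds every power of $\log n$. When $2\alpha>L$, use the two-point argument of Proposition 1, which also applies to SQ algorithms. ∎

## 7 Conclusion

For sparse GLMs with Gaussian covariates, under Assumptions 1–3, we have matched convex estimators with SQ lower bounds. On each fixed step of the staircase the match includes the constant. The family enters only through its mean absolute score, and the sparsity only through the odd integer $m$.

Several questions remain open. Our lower bounds concern SQ algorithms and are not proved for all polynomial-time algorithms. We have not determined the constant for growing $m$, at the transitions $k^2/n=s^{m}n^{o(1)}$, or for a fixed fraction of corrupted responses.
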